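# ALTERNATING DIRECTION METHODS WITH ONE LOW-RANK GRADIENT STEP PER ITERATION FOR STRICTLY COMPLEMENTARY SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the eigenvalue decomposition in the alternating direction method for semidefinite programming (SDP) by one warm-started gradient step on an $n\times p$ factor of the primal variable. We assume that the SDP has a strictly complementary solution of rank $r$ and a strictly feasible dual point, that the penalty parameter is below an explicit bound, and that the step sizes are small. If the primal and dual solutions are unique, then $p=r$ is enough: with a damped multiplier update and small random perturbations of finitely many iterates, the method converges linearly from every starting point with high probability. This holds even when the factored problem has nonoptimal local minimizers. Without uniqueness, $p=r+1$ is enough if a barrier term is included during an initial phase, and the limit is strictly complementary. Both methods reach accuracy $\epsilon$ in $\mathrm{poly}(\kappa)\log(2/\epsilon)$ iterations, where $\kappa$ bounds $p$, $\log n$, the size of the starting point and explicit condition measures. They use $O(m+np)$ working storage for $m$ constraints and compute no eigenvalues.

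**Key words.** semidefinite programming, alternating direction method, Burer–Monteiro factorization, warm start, linear convergence

**AMS subject classifications.** 90C06, 90C22, 90C26, 90C30

## 1. Introduction.

This paper concerns the most expensive step in the alternating direction augmented Lagrangian method of Wen, Goldfarb and Yin [24], the projection of an $n\times n$ matrix onto the positive semidefinite cone. In subsection 3.1 of [24], the authors observe that consecutive matrices are often close, but that standard eigensolvers cannot use this. They suggest writing the projection as $RR^\top$ and updating a thin factor $R$ by a local method started from the previous factor. They do not analyze this proposal, and they end by asking how low rank can be exploited. We study the proposal in its cheapest form, in which $R$ has about as many columns as the rank of the solution and the local method takes one gradient step.

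Several cheaper projections have been developed. In [18], a warm-started eigensolver is used, and convergence follows if its errors are summable. In [19], the projection is truncated and the target rank is increased when necessary. In [21], polynomial filters are combined with deflation. In [11], truncated projections are shown to be exact for the extragradient method when it starts near a suitable solution. For exact projections, local linear convergence is proved in [15] under the hypothesis that the limit is strictly complementary. In [9], a log-determinant geometry makes a primal-dual method with $n\times n$ iterates select such a limit and converge linearly.

The factorization $X=RR^\top$ underlies the method of Burer and Monteiro [5]. Its global guarantees for general constraints require $p$ of order $\sqrt m$ and a generic or perturbed cost [3, 4, 6, 16]. Below this rank, nonoptimal second-order critical points can occur for a set of costs of positive measure, even if the solution is unique and has rank one [22]. At the solution rank, linear convergence of gradient descent on the augmented Lagrangian subproblems is proved in [8], provided that both the factor and the multiplier are already near a solution.

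Other low-storage methods converge globally by computing eigenvectors of the dual slack matrix [10, 25]. The spectral bundle method also solves a small quadratic SDP at each iteration. Under strict complementarity it is eventually linearly convergent if the number of computed eigenvectors is at least the largest nullity of an optimal slack matrix [7]. Linear convergence for a class of exact relaxations is obtained in [23].

We prove two theorems. Both assume a strictly complementary solution of rank $r$, a strictly feasible dual point, the penalty bound (2.5) and the small step sizes (2.6).

* If the primal and dual solutions are unique and $p\ge r$, the one-step method with constant step sizes and small initial perturbations converges linearly from any starting point, with high probability (Theorem 2.8).
* If $p\ge r+1$, a variant with an initial barrier phase converges linearly from any starting point, with high probability, to a strictly complementary solution. No uniqueness or nondegeneracy is required (Theorem 2.9). This variant also handles inequality and positivity constraints (Corollary 2.10).

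The iteration bounds cover the whole run and are polynomial in the condition measures. We know of no earlier proof of global linear convergence for a factored gradient iteration at these ranks with general constraints.

The proof does not show that the factored augmented Lagrangian is minimized globally. It shows that every approximate second-order critical point has a constraint residual that moves the multiplier toward a dual solution, up to a small error. Nonoptimal local minimizers are therefore harmless.

Several tools come from earlier work. The rank-one test of the Hessian is taken from [3, 5], and the coupling argument for leaving saddle points from [14]. The iteration is of Arrow–Hurwicz type [2], and slow multiplier updates are used in [13, 17]. Our error bound is of the kind found in [8, 20]. The argument that a barrier selects a strictly complementary solution is modeled on the one for the central path [12].

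Subsection 2.1 states the algorithms and subsection 2.2 analyzes the first. Subsection 2.3 treats degenerate problems and inequality constraints. Section 3 discusses costs and the role of the parameters.

### 1.1. Preliminaries.

We write $S^n$ for the symmetric $n\times n$ matrices and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product, with norm $\|\cdot\|$. The spectral and nuclear norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_*$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$.

## 2. Alternating direction methods with one gradient step.

### 2.1. Two schemes for standard form SDPs.

Let $\mathcal A:S^n\to\mathbb R^m$ be linear. We consider the pair of problems

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq0,\tag{2.1}$$

$$\max\ b^\top y\quad\text{s.t.}\quad S=C-\mathcal A^*(y)\succeq0.\tag{2.2}$$

We scale the constraints so that

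$$\|\mathcal A^*(v)\|_2\le\|v\|\ \text{ for all }v,\qquad\text{or equivalently}\qquad\|\mathcal A(Z)\|\le\|Z\|_*\ \text{ for all }Z.\tag{2.3}$$

This holds in particular if $\mathcal A\mathcal A^*=I$.

**Assumption 2.1.** *There is an optimal triple $(X^*,y^*,S^*)$ with $X^*S^*=0$, $\operatorname{rank}X^*=r$ and $\operatorname{rank}S^*=n-r$, where $1\le r<n$. There is also a vector $\hat y$ with $C-\mathcal A^*(\hat y)\succ0$.*

Let $f^*$ be the optimal value and $\gamma$ the smallest positive eigenvalue of $S^*$. Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the range of $X^*$, and put $\Pi=UU^\top$ and $\Pi^\perp=I-\Pi$. A feasible $X$ is optimal exactly when $\Pi^\perp X=0$. Thus $r$ is the largest rank of an optimal solution.

Suppose for the moment that $\mathcal A\mathcal A^*=I$, and put $h^k=\mathcal A(X^k)-b$. After the slack matrix is eliminated and the index of $y$ is shifted, the method of [24] with penalty parameter $\mu$ becomes

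$$\begin{aligned}w^{k+1}&=w^k-\mu h^k,\qquad y^k=w^{k+1}-\mu h^k,\\X^{k+1}&=\arg\min_{X\succeq0}\ \|\mu(X-X^k)+C-\mathcal A^*(y^k)\|^2.\end{aligned}\tag{2.4}$$

This follows from (2.7), (2.11) and Corollary 2.10 of that paper. Substitute $X=RR^\top$ with $R\in\mathbb R^{n\times p}$ and $r\le p\le n$. The gradient of the last objective at the previous factor $R^k$ is $4\mu(C-\mathcal A^*(y^k))R^k$. We take one gradient step, damp the update of $w$, and add a small perturbation.

> **Algorithm 1: One-step alternating direction method**
>
> Choose any $R^0\in\mathbb R^{n\times p}$ and $w^0\in\mathbb R^m$. For $k=0,1,\dots$:
>
> 1. Compute $h^k=\mathcal A(X^k)-b$, where $X^k=R^k(R^k)^\top$.
> 2. Set $w^{k+1}=w^k-\rho\mu h^k$ and $y^k=w^{k+1}-\mu h^k$.
> 3. Set $R^{k+1}=R^k-\alpha\,(C-\mathcal A^*(y^k))R^k+\Xi^k$.
>
> For $k<N$, the matrices $\Xi^k$ are independent and uniform in the ball $\|\Xi\|\le\sigma$. For $k\ge N$, $\Xi^k=0$.

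For problems with multiple solutions we use the following variant.

> **Algorithm 2: One-step method with an initial barrier phase**
>
> Draw $k_0$ uniformly from $\{0,\dots,N-1\}$, independently of the perturbations.
>
> For $k<k_0$, run Algorithm 1 with the term $\alpha\omega R^k(\omega I+(R^k)^\top R^k)^{-1}$ added in step 3.
>
> For $k\ge k_0$, run steps 1–3 with $\rho=1$ and $\Xi^k=0$.

We require that

$$0<\mu\le\frac{\gamma}{4\|X^*\|_2}.\tag{2.5}$$

Let $\kappa\ge2$ be any upper bound on the following quantities:

* $p$, $\log n$, $\mu$, $1/\mu$, $\|C\|_2$, $\operatorname{Tr}X^*$, $\|y^*\|$, $\|\hat y\|$, $\|R^0\|$ and $\|w^0\|$;
* the reciprocals of the smallest positive eigenvalues of $X^*$, $S^*$ and $C-\mathcal A^*(\hat y)$;
* the reciprocals of the smallest nonzero singular values of the maps $\Gamma\mapsto\mathcal A(U\Gamma U^\top)$ on $S^r$ and $v\mapsto\mathcal A^*(v)U$ on $\mathbb R^m$.

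Neither map is assumed to be injective. The remaining parameters are

$$\alpha=\kappa^{-a_1},\qquad0<\omega\le\kappa^{-a_2},\qquad\rho=\omega^{20},\qquad\sigma=\rho^2,\qquad N=\lceil\omega^{-21}\rceil,\tag{2.6}$$

where $a_1$ and $a_2$ are absolute constants fixed below.

**Remark 2.2.** Given an optimal triple, $\hat y$ exists if and only if the primal optimal set is bounded. Strict complementarity and uniqueness of both solutions are generic properties of solvable SDPs [1].

### 2.2. Convergence analysis of Algorithm 1.

The lemmas in this subsection serve both algorithms. To a pair $(R,w)$ we associate

$$X=RR^\top,\qquad h=\mathcal A(X)-b,\qquad S=C-\mathcal A^*(w-\mu h),$$

and we define

$$L(R,w)=\langle C,X\rangle-w^\top h+\frac\mu2\|h\|^2,\qquad\psi_\nu(R)=\nu\log\det(I+X/\nu),\qquad F=L-\psi_\nu.$$

Here $\nu\in\{0,\omega\}$. Put $Q=\nu(X+\nu I)^{-1}$. When $\nu=0$, we set $\psi_\nu$, $Q$ and all terms derived from them to zero. Then $\nabla_RF=2(S-Q)R$, and $QR=\nu R(\nu I+R^\top R)^{-1}$. Both algorithms therefore take steps of the form

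$$w^{k+1}=w^k-\rho\mu h^k,\qquad R^{k+1}=R^k-\frac\alpha2\nabla_RF(R^k,w^{k+1})+\Xi^k.\tag{2.7}$$

**Constants.** We write $s\lesssim t$, or $t\gtrsim s$, if $s\le\kappa^ct$ for an absolute constant $c$. Since $\kappa\ge2$, this absorbs numerical factors. The hidden exponents may depend on $a_1$ but never on $a_2$, which is chosen last. Hence a quantity that is $\lesssim\omega^{1/2}$ may be taken smaller than any given quantity that is $\gtrsim1$.

The proof of Lemma 2.5 specifies a radius $B=\kappa^{a_0}\ge\kappa$, with $a_0$ absolute and independent of $a_1$ and $a_2$. We work in the region $\|R\|,\|w\|\le2B$. By (2.3), $|L|$ and the norms of its first three derivatives are $\lesssim1$ there. For the barrier,

$$0\le\psi_\nu(R)\le\sqrt{\nu p}\,\|R\|,\qquad\|\nabla\psi_\nu\|\le\sqrt{\nu p},\qquad\|\nabla^2\psi_\nu\|\le4,\qquad\|\nabla^3\psi_\omega\|\le28\,\omega^{-1/2},\tag{2.8}$$

where the last two norms are those of multilinear forms. The first two bounds follow from the singular value decomposition of $R$. For the others, note that $\psi_\omega(R)=\omega\psi_1(R/\sqrt\omega)$. For $\|E\|=1$, put

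$$K=(I+R^\top R)^{-1/2},\qquad M_1=K(R^\top E+E^\top R)K,\qquad M_2=KE^\top EK.$$

Then $\|M_1\|\le2$, $M_2\succeq0$ and $\operatorname{Tr}M_2\le1$. The second and third derivatives of $\psi_1$ along $E$ are $2\operatorname{Tr}M_2-\operatorname{Tr}M_1^2$ and $2\operatorname{Tr}M_1^3-6\operatorname{Tr}M_1M_2$, which gives (2.8).

Let $\ell$, with $1\le\ell\lesssim1$, bound the first two derivatives of $F$ in the region. Choose $a_1$ so that $\alpha\ell\le1/2$.

**Basic relations.** Let $\bar X$ be primal optimal, and let $\bar S=C-\mathcal A^*(\bar y)$ satisfy $\bar S\bar X=0$. Expanding $\langle S-\bar S,X-\bar X\rangle$ and $\langle C,X\rangle$ gives

$$\langle w-\bar y,h\rangle=\mu\|h\|^2+\langle\bar S,X\rangle+\langle S,\bar X-X\rangle,\tag{2.9}$$

$$L(R,w)-f^*=\langle\bar S,X\rangle-\langle w-\bar y,h\rangle+\frac\mu2\|h\|^2.\tag{2.10}$$

Put $g_k=\|\nabla_RF(R^k,w^{k+1})\|$. A step (2.7) within the region satisfies

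$$\|w^{k+1}-\bar y\|^2\le\|w^k-\bar y\|^2-2\rho\mu\langle w^{k+1}-\bar y,h^k\rangle,\tag{2.11}$$

$$F(R^{k+1},w^{k+1})\le F(R^k,w^k)+\rho\mu\|h^k\|^2-\frac{7\alpha}{16}g_k^2+\ell\|\Xi^k\|.\tag{2.12}$$

The last three terms of (2.12) come from the multiplier step, the gradient step and the perturbation, respectively.

Call $(R,w)$ *critical* if $\|\nabla_RF\|\le\omega^4$ and $\nabla_R^2F\succeq-\omega^2I$. Let $\lambda=\lambda_p(X)$, and let $P$ be the orthogonal projector onto the span of $p$ leading eigenvectors of $X$, so that $X\succeq\lambda P$. Define

$$\hat Q=\nu\big(X+(\nu+\lambda)I\big)^{-1},\qquad e(R)=\mu\|h\|^2+\frac12\langle S^*,X\rangle+\langle\hat Q,X^*\rangle.$$

All three terms of $e(R)$ are nonnegative. Our first lemma shows that a critical pair gives a useful multiplier step unless $e(R)$ is small.

**Lemma 2.3.** *If $(R,w)$ is critical and $\|R\|\le B$, then*

$$S\succeq\hat Q-2\mu\lambda(I-P)-2\omega^2I,\tag{2.13}$$

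$$\langle w-y^*,h\rangle\ge e(R)-(p+1)\omega.\tag{2.14}$$

*Proof.* Put $G=S-Q$, so that $\|GR\|\le\omega^4/2$. Choose a unit vector $z$ with $R^\top Rz=\lambda z$. For a unit vector $u\in\mathbb R^n$, let $E=uz^\top$ and $Z=RE^\top+ER^\top$. Then $\|Z\|_*\le2\sqrt\lambda$, and

$$\begin{aligned}-\omega^2\le\nabla_R^2F[E,E]&=2u^\top Gu+\mu\|\mathcal A(Z)\|^2+\nu^{-1}\operatorname{Tr}(QZQZ)\\&\le2u^\top Gu+4\mu\lambda+\nu^{-1}\operatorname{Tr}(QZQZ).\end{aligned}\tag{2.15}$$

If $\lambda\le\omega^4$, the last two terms total at most $4\mu\omega^4+4\omega^3\le\omega^2$. Hence $G\succeq-\omega^2I$, and (2.13) follows from $Q\succeq\hat Q$.

If $\lambda>\omega^4$, then $P$ projects onto the range of $R$, and $\|GP\|_2\le\|GR\|/\sqrt\lambda\le\omega^2/2$. Put $t=\lambda/(\nu+\lambda)$ if $\nu>0$, and $t=0$ otherwise. Take $u$ with $Pu=0$. For $\nu>0$ we have $Qu=u$ and $QRz=(1-t)Rz$. Thus in both cases the last term of (2.15) equals $2t$, and

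$$u^\top Gu\ge-2\mu\lambda-t-\omega^2/2.$$

Since $\|G-(I-P)G(I-P)\|_2\le\omega^2$, we obtain $G\succeq-(2\mu\lambda+t)(I-P)-2\omega^2I$. In an eigenbasis of $X$ one sees that $Q-t(I-P)\succeq\hat Q$. This proves (2.13).

Because $p\ge r$,

$$\langle I-P,\Pi\rangle=r-\langle P,\Pi\rangle\le p-\langle P,\Pi\rangle=\langle P,\Pi^\perp\rangle.$$

Using $\lambda P\preceq X$, $\gamma\Pi^\perp\preceq S^*$ and (2.5), we get

$$2\mu\lambda\langle I-P,X^*\rangle\le2\mu\|X^*\|_2\langle X,\Pi^\perp\rangle\le\frac12\langle S^*,X\rangle.\tag{2.16}$$

Hence (2.13) gives $\langle S,X^*\rangle\ge\langle\hat Q,X^*\rangle-\frac12\langle S^*,X\rangle-2\kappa\omega^2$. Also,

$$\langle S,X\rangle=\langle GR,R\rangle+\langle Q,X\rangle\le B\omega^4+p\omega.$$

Substituting both estimates in (2.9), with $(\bar X,\bar y)=(X^*,y^*)$, proves (2.14). □

In the next two lemmas, (2.7) is run for $N$ iterations with the parameters (2.6) and a fixed $\nu\in\{0,\omega\}$. Let $T=\lceil\omega^{-3}\rceil$. Call an index $k<N-T$ *quiet* if $\|R^{j+1}-R^j\|\le\omega^7$ for $k\le j\le k+T$. We adapt the coupling of [14] to a moving multiplier.

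**Lemma 2.4.** *With probability at least $1-\omega$, every quiet index $k$ with $\|R^k\|,\|w^k\|\le B$ satisfies $\nabla_R^2F(R^k,w^{k+1})\succeq-\omega^2I$.*

*Proof.* Fix $k$ and condition on all perturbations other than $\Xi^k$. This determines $R^k$, $w^k$ and $H=\nabla_R^2F(R^k,w^{k+1})$. Suppose that the norm bounds hold and that the least eigenvalue of $H$ is below $-\omega^2$, with unit eigenvector $E$. Since $\alpha\ell\le1/2$, the operator $I-\alpha H/2$ is positive definite. Its norm $\Lambda\ge1+\alpha\omega^2/2$ is its eigenvalue on $E$.

Suppose that two values of $\Xi^k$ differ by $sE$, with $s>0$, and that both make $k$ quiet. Let $\Delta_t$ be the difference of the two values of $R^{k+1+t}$, for $0\le t\le T$. Thus $\Delta_0=sE$.

In both runs, the factors stay within distance $\lesssim\omega^4$ of $R^k$, and the multipliers stay within distance $\lesssim\rho T$ of $w^{k+1}$. The two values of $w^{k+2+t}$ differ by $\lesssim\rho\sum_{i\le t}\|\Delta_i\|$. The bounds on third derivatives therefore give

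$$\Delta_{t+1}=(I-\alpha H/2)\Delta_t+\zeta_t,\qquad\|\zeta_t\|\lesssim\omega^{7/2}\max_{i\le t}\|\Delta_i\|.$$

If $\|\Delta_i\|\le\frac32s\Lambda^i$ for all $i<t$, then

$$\|\Delta_t-s\Lambda^tE\|\le\sum_{i<t}\Lambda^{t-1-i}\|\zeta_i\|\lesssim T\omega^{7/2}s\Lambda^t\lesssim\omega^{1/2}s\Lambda^t.$$

By induction, $\|\Delta_t-s\Lambda^tE\|\le\frac12s\Lambda^t$ for all $t\le T$. Since $\|\Delta_T\|\le1$, we conclude that

$$s\le2\Lambda^{-T}\le2e^{-\alpha/(4\omega)}.$$

Thus, on each line parallel to $E$, the values of $\Xi^k$ that make $k$ quiet form a set of diameter at most $2e^{-\alpha/(4\omega)}$. The volume of the unit ball in dimension $np-1$ is at most $np$ times its volume in dimension $np$. By Fubini's theorem, the conditional probability that $k$ is quiet is at most $2np\,\sigma^{-1}e^{-\alpha/(4\omega)}$.

Since $np\le\kappa e^\kappa$, a union bound over $k$ gives a failure probability of at most $4\kappa e^\kappa\omega^{-61}e^{-\alpha/(4\omega)}$. This is at most $\omega$ when $a_2$ is large. □

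Call the index $k$ *critical* if $(R^k,w^{k+1})$ is critical. We now bound the iterates and show that almost all indices are critical.

**Lemma 2.5.** *On the event of Lemma 2.4, the following hold:*

1. *$\|R^k\|,\|w^k\|\le B$ for all $k\le N$;*
2. *the number of noncritical indices $k<N$ is $\lesssim\omega^{-18}$;*
3. *$\sum_{k<N}e(R^k)\lesssim\omega N$.*

*Proof.* Suppose that the norm bounds hold for all $k<K$, where $1\le K\le N$. Each of these iterations changes $R$ and $w$ by at most $1$, so (2.12) applies. Summing it gives

$$\sum_{k<K}g_k^2\lesssim1+\rho N+\sigma N\lesssim\omega^{-1}.$$

Hence the number of indices $k<K$ with $g_k>\omega^7$ is $\lesssim\omega^{-15}$. If $k+T<K$ and $g_j\le\omega^7$ for $k\le j\le k+T$, then $k$ is quiet, and Lemma 2.4 shows that it is critical. The number of noncritical indices below $K$ is therefore $\lesssim T\omega^{-15}\lesssim\omega^{-18}$.

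Now sum (2.11) with $\bar y=y^*$. At critical indices we use (2.14). At the others, both $e(R^k)$ and $|\langle w^{k+1}-y^*,h^k\rangle|$ are $\lesssim1$. The total error from these indices is $\lesssim\rho\omega^{-18}=\omega^2$, and so is at most $1$. Since $\rho\omega N\le2$, we obtain

$$\|w^K-y^*\|^2+2\rho\mu\sum_{k<K}e(R^k)\le B_1:=4\kappa^2+4\kappa(\kappa+1)+1.\tag{2.17}$$

Because $\mu\|h^k\|^2\le e(R^k)$ and $\ell\sigma N\le1$, summing (2.12) again gives

$$F(R^K,w^K)\le L(R^0,w^0)+\frac{B_1}{2\mu}+1.\tag{2.18}$$

To bound $R^K$, use $\|b\|\le\operatorname{Tr}X^*\le\kappa$ and strict dual feasibility. For every $R$,

$$\frac{\|R\|^2}{\kappa}\le\langle C-\mathcal A^*(\hat y),X\rangle=\langle S^*,X\rangle+(y^*-\hat y)^\top(b+h)\le\langle S^*,X\rangle+\frac\mu4\|h\|^2+5\kappa^3.$$

Combining this with (2.8), (2.10) and (2.17) yields

$$F(R^K,w^K)-f^*\ge\frac{\|R^K\|^2}{\kappa}-\sqrt p\,\|R^K\|-\frac{B_1}{\mu}-5\kappa^3.\tag{2.19}$$

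Inequalities (2.17)–(2.19) bound $\|w^K\|$ and $\|R^K\|$ by a fixed power of $\kappa$ that does not involve $B$, $\alpha$ or $\omega$. We take $B$ to be this power. Induction on $K$ proves statement 1. Taking $K=N$ then gives statement 2 and, by (2.17), statement 3. □

We turn to the local analysis. Define

$$\mathcal R=\{R\in\mathbb R^{n\times p}:RR^\top\text{ solves (2.1)}\},\qquad\mathcal Y=\{y:(C-\mathcal A^*(y))U=0\}.$$

The set $\mathcal Y$ is an affine space containing $y^*$. Put

$$d_k^2=\operatorname{dist}^2(R^k,\mathcal R)+\operatorname{dist}^2(w^k,\mathcal Y).$$

**Lemma 2.6.** *Suppose that $\|R\|,\|w\|\le2B$ and $U^\top XU\succeq\theta I$, where $\theta\gtrsim1$. Then*

$$\operatorname{dist}(R,\mathcal R)\lesssim\|h\|+\|\Pi^\perp R\|,\qquad\operatorname{dist}(w,\mathcal Y)\lesssim\|(C-\mathcal A^*(w))R\|+\|\Pi^\perp R\|.$$

*Proof.* Let $Y=U^\top R$ and $t=\|h\|+\|\Pi^\perp R\|$. By (2.3), $\|\mathcal A(UYY^\top U^\top)-b\|\lesssim t$. The vector $b$ lies in the range of $\Gamma\mapsto\mathcal A(U\Gamma U^\top)$. Hence there is $\Gamma\in S^r$ with

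$$\mathcal A\big(U(YY^\top+\Gamma)U^\top\big)=b,\qquad\|\Gamma\|\lesssim t.\tag{2.20}$$

This step does not use the lower bound on $U^\top XU$.

If $\|\Gamma\|>\theta$, then $t\gtrsim1$, and the first estimate holds because $\operatorname{dist}(R,\mathcal R)\lesssim1$. Otherwise let $W=(YY^\top)^{1/2}$ and

$$Y'=W(I+W^{-1}\Gamma W^{-1})^{1/2}W^{-1}Y.$$

Then $Y'Y'^\top=YY^\top+\Gamma$ and $\|Y'-Y\|\lesssim t$. Thus $UY'\in\mathcal R$ and $\|R-UY'\|\lesssim t$.

For the second estimate, put $Z=C-\mathcal A^*(w)$. Since $ZU=\mathcal A^*(y^*-w)U$,

$$\operatorname{dist}(w,\mathcal Y)\le\kappa\|ZU\|\le\kappa\theta^{-1/2}\|ZUY\|=\kappa\theta^{-1/2}\|ZR-Z\Pi^\perp R\|.$$

The claim follows from $\|Z\|_2\lesssim1$. □

The next lemma holds for every $\rho\in(0,1]$. It uses the function

$$\Psi_k=L(R^k,w^k)-f^*+\frac3{4\mu}\operatorname{dist}^2(w^k,\mathcal Y)+\frac{3\rho}{2\alpha}\operatorname{dist}^2(R^k,\mathcal R).$$

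**Lemma 2.7.** *Let $\nu=0$, $\rho\in(0,1]$, $\|\Xi^k\|\le\sigma$ and $\theta\gtrsim1$. Let $\bar y$ be the projection of $w^k$ onto $\mathcal Y$, and put $\bar S=C-\mathcal A^*(\bar y)$. There is $\epsilon_0\gtrsim1$, independent of $\rho$, such that the conditions*

$$\|R^k\|,\|w^k\|\le B+1,\qquad U^\top X^kU\succeq\theta I,\qquad\bar S\succeq\theta\,\Pi^\perp,\qquad d_k\le\epsilon_0\tag{2.21}$$

*imply, for an absolute constant $c$,*

$$d_k^2\lesssim\Psi_k\lesssim d_k^2,\qquad\Psi_{k+1}\le(1-\rho\kappa^{-c})\Psi_k+\kappa^c\|\Xi^k\|.$$

*They also imply $\|h^k\|\lesssim d_k$ and $\|R^{k+1}-R^k\|+\|w^{k+1}-w^k\|\lesssim d_k+\|\Xi^k\|$.*

*Proof.* Write $R,X,h,d$ for $R^k,X^k,h^k,d_k$, and let $S=C-\mathcal A^*(y^k)$. Let $\bar R$ be a nearest point of $\mathcal R$ to $R$. Put $D=\bar R-R$ and $v=w^k-\bar y$. Since $\bar S\bar R=0$,

$$\|h\|\lesssim d,\qquad\|S-\bar S\|_2\lesssim d,\qquad\|SR\|\lesssim d,\qquad\langle\bar S,X\rangle=\langle\bar S,DD^\top\rangle\lesssim d^2.$$

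These estimates give the last assertion. By (2.10),

$$\Psi_k=\langle\bar S,X\rangle+\Big(\frac\mu2\|h\|^2-\langle v,h\rangle+\frac3{4\mu}\|v\|^2\Big)+\frac{3\rho}{2\alpha}\|D\|^2.$$

Thus $\Psi_k\lesssim d^2$. The expression in parentheses is $\gtrsim\|h\|^2+\|v\|^2$, and $\langle\bar S,X\rangle\ge\theta\|\Pi^\perp R\|^2$. Lemma 2.6 now gives $\Psi_k\gtrsim d^2$.

Suppose first that $\Xi^k=0$. Then

$$\operatorname{dist}^2(R^{k+1},\mathcal R)\le\|D+\alpha SR\|^2=\|D\|^2+2\alpha\langle SR,D\rangle+\alpha^2\|SR\|^2.$$

Since $\bar R\bar R^\top-X=RD^\top+DR^\top+DD^\top$, identity (2.9) at $(R^k,w^{k+1})$ reads

$$\langle w^{k+1}-\bar y,h\rangle=\mu\|h\|^2+\langle\bar S,X\rangle+2\langle SR,D\rangle+\langle S,DD^\top\rangle.$$

Combine these two relations with (2.11) and (2.12), where $g_k=2\|SR\|$. The terms in $\langle SR,D\rangle$ cancel, and $\rho\le1$ gives

$$\Psi_k-\Psi_{k+1}\ge\frac{\rho\mu}2\|h\|^2+\frac{3\rho}2\langle\bar S,X\rangle+\frac\alpha4\|SR\|^2+\frac{3\rho}2\langle S,DD^\top\rangle.$$

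We have $\|(C-\mathcal A^*(w^k))R\|\lesssim\|SR\|+\|h\|$. By Lemma 2.6, the first three terms on the right therefore total $\gtrsim\rho d^2$. Since $\bar S\succeq0$, the negative part of the last term is $\lesssim\rho d^3$. For small enough $\epsilon_0\gtrsim1$, it follows that $\Psi_k-\Psi_{k+1}\gtrsim\rho\Psi_k$.

Finally, adding $\Xi^k$ to $R^{k+1}$ changes $\Psi_{k+1}$ by $\lesssim\|\Xi^k\|$. □

We can now prove global convergence of Algorithm 1.

**Theorem 2.8.** *There are absolute constants $a_1,a_2,a_3$ with the following property. Suppose that Assumption 2.1 holds, that (2.1) and (2.2) have unique solutions, and that $r\le p\le n$. Let the parameters satisfy (2.5) and (2.6). Then, from any starting point and with probability at least $1-\omega$, Algorithm 1 satisfies*

$$\|X^k-X^*\|^2+\|y^k-y^*\|^2\le(1-\rho\kappa^{-a_3})^{k-N}\qquad\text{for all }k\ge N.$$

*In particular, with $\omega=\kappa^{-a_2}$, accuracy $\epsilon\in(0,1)$ is reached in $\kappa^{O(1)}\log(2/\epsilon)$ iterations.*

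*Proof.* Since $U^\top X^*U\succ0$, primal uniqueness implies that $\Gamma\mapsto\mathcal A(U\Gamma U^\top)$ is injective. Since $S^*\succeq\gamma\Pi^\perp$, every point of $\mathcal Y$ near $y^*$ is dual optimal. Dual uniqueness therefore implies that $\mathcal Y=\{y^*\}$. Take $\theta=1/(2\kappa)$. After decreasing $\epsilon_0$ if necessary, the single condition $d_k\le\epsilon_0$ implies all of (2.21).

Apply Lemma 2.5 with $\nu=0$. At least half of the indices below $N$ are critical, so some critical index $j$ has $e(R^j)\lesssim\omega$. At this index,

$$\|h^j\|+\|\Pi^\perp R^j\|+\|(C-\mathcal A^*(w^j))R^j\|\lesssim\sqrt\omega.$$

By (2.20) and injectivity, $\|U^\top(X^j-X^*)U\|\lesssim\sqrt\omega$. Hence $U^\top X^jU\succeq\theta I$, and Lemma 2.6 gives $d_j^2\lesssim\omega$.

Suppose that (2.21) holds at the indices $j,\dots,k$. By Lemma 2.7,

$$d_k^2\lesssim\Psi_k\le\Psi_j+\kappa^cN\sigma\lesssim\omega,$$

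with constants independent of $k$. The bound on the step then gives $d_{k+1}\lesssim\sqrt\omega$, so (2.21) holds at $k+1$. It therefore holds for all $k\ge j$.

For $k\ge N$ there are no perturbations, and we obtain $d_k^2\lesssim\omega(1-\rho\kappa^{-c})^{k-N}$. Since $\|X^k-X^*\|+\|y^k-y^*\|\lesssim d_k$, the theorem follows. □

### 2.3. Degenerate problems and an expanded problem.

Without uniqueness, being close to the optimal sets does not imply the two eigenvalue conditions in (2.21). The barrier supplies both. It acts on $p$ eigenvalues of $X$ only, but when $p>r$, inequality (2.13) also keeps $n-r$ eigenvalues of the slack matrix away from zero.

**Theorem 2.9.** *There are absolute constants $a_1,a_2,a_3$ with the following property. Suppose that Assumption 2.1 holds and that $r+1\le p\le n$. Let the parameters satisfy (2.5) and (2.6). Then, from any starting point and with probability at least $1-1/\kappa$, the iterates of Algorithm 2 converge to a strictly complementary optimal pair $(X^\infty,y^\infty)$, and*

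$$\|X^k-X^\infty\|^2+\|y^k-y^\infty\|^2\le(1-\kappa^{-a_3})^{k-k_0}\qquad\text{for all }k\ge k_0.$$

*In particular, with $\omega=\kappa^{-a_2}$, accuracy $\epsilon\in(0,1)$ is reached in $\kappa^{O(1)}\log(2/\epsilon)$ iterations.*

*Proof.* Consider an auxiliary run in which the initial phase lasts for all $N$ iterations. It has the same state $(R^{k_0},w^{k_0})$ as Algorithm 2. Apply Lemma 2.5 to this run with $\nu=\omega$.

The proportion of noncritical indices is $\lesssim\omega^3$. By Markov's inequality, $e(R^k)$ exceeds $2\kappa$ times its average on a proportion at most $1/(2\kappa)$ of the indices. Thus, with probability at least $1-1/\kappa$, the norm bounds hold, $k_0$ is critical, and $e(R^{k_0})\lesssim\omega$.

Let $R,X,h,S,\lambda,Q,\hat Q$ refer to this critical pair. By the definition of $e$ and the Courant–Fischer theorem,

$$\|h\|^2\lesssim\omega,\qquad\lambda\le\lambda_{r+1}(X)\le\|\Pi^\perp R\|^2\lesssim\omega,\qquad\langle\hat Q,X^*\rangle\lesssim\omega.\tag{2.22}$$

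The last inequality says that $\operatorname{Tr}\big((X+(\omega+\lambda)I)^{-1}X^*\big)\le\kappa^c$ for an absolute constant $c$. Hence

$$X^*\preceq\kappa^c\big(X+(\omega+\lambda)I\big).$$

Since $U^\top X^*U\succeq I/\kappa$ and $\omega+\lambda\lesssim\omega$, the least eigenvalue of $U^\top XU$ is $\gtrsim1$. By criticality and (2.8),

$$\|SR\|\le\|(S-Q)R\|+\|QR\|\lesssim\sqrt\omega.$$

The matrix $C-\mathcal A^*(w^{k_0})$ differs from $S$ by $\lesssim\|h\|$ in spectral norm. Lemma 2.6 therefore gives $d_{k_0}\lesssim\sqrt\omega$.

Next, (2.22) shows that $n-r$ eigenvalues of $\hat Q$ are at least

$$\frac{\omega}{\lambda_{r+1}(X)+\omega+\lambda}\gtrsim1.$$

By (2.13) and Weyl's inequality, $S$ also has $n-r$ eigenvalues that are $\gtrsim1$. The same holds for the matrix $\bar S$ of Lemma 2.7 at $k_0$, because $\|S-\bar S\|_2\lesssim\sqrt\omega$. Since $\bar SU=0$, there is $\theta\gtrsim1$ with

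$$U^\top X^{k_0}U\succeq2\theta I,\qquad\bar S\succeq2\theta\,\Pi^\perp.\tag{2.23}$$

From $k_0$ on, Algorithm 2 has $\rho=1$, $\nu=0$ and no perturbations. Suppose that (2.21) holds at $k_0,\dots,k$. Lemma 2.7 gives

$$d_i^2\lesssim\omega(1-\kappa^{-c})^{i-k_0}\qquad(k_0\le i\le k).$$

The total length of these steps is thus $\lesssim\sqrt\omega$, uniformly in $k$. Projection onto $\mathcal Y$ is nonexpansive, and the slack matrices of all points of $\mathcal Y$ annihilate $U$. The margins in (2.23) therefore imply that (2.21) holds at $k+1$.

By induction, the estimate on $d_i$ holds for all $i\ge k_0$. Summing the steps shows that $(R^k,w^k)$ converges to a point of $\mathcal R\times\mathcal Y$. Together with $\|h^k\|\lesssim d_k$, this gives the stated rate. The limit satisfies $U^\top X^\infty U\succeq\theta I$ and $C-\mathcal A^*(y^\infty)\succeq\theta\Pi^\perp$, so it is optimal and strictly complementary. □

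Since $\kappa$ is only an upper bound, taking $\kappa\ge1/\delta$ makes the failure probability at most any prescribed $\delta$.

We now add constraints $\mathcal B(X)\ge b'$, where $\mathcal B:S^n\to\mathbb R^q$ is linear. They may include the positivity constraints $X_{ij}\ge0$ considered in [24]. With slack variables $s=\mathcal B(X)-b'$, this is a standard form problem with block-diagonal data in the variable $\operatorname{diag}(X,s_1,\dots,s_q)$. Scale it as in (2.3) and use the factor

$$\operatorname{diag}(R,v_1,\dots,v_q),\qquad R\in\mathbb R^{n\times p},\quad v_j\in\mathbb R^{1\times2}.$$

Draw the perturbations uniformly from the ball of radius $\sigma$ in the space of such block-diagonal matrices.

**Corollary 2.10.** *Suppose that the enlarged problem satisfies Assumption 2.1 with a block-diagonal solution whose first block has rank less than $p$, where $p\le n$. Define $\kappa$, (2.5) and (2.6) for the enlarged problem, with $p+2q$ in place of $p$. Then the conclusions of Theorem 2.9 hold.*

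*Proof.* The iteration preserves the block structure, so we take derivatives and distances within the space of block-diagonal factors.

Apply the Hessian test (2.15) to each block. Each $v_j^\top v_j$ is singular, so the first case in the proof of Lemma 2.3 applies to the scalar blocks. Consequently, (2.13) holds with $\lambda$ taken from the first block and with $I-P$ supported on that block. Both (2.16) and the bound $\lambda\le\|\Pi^\perp R\|^2$ in (2.22) are then applied within the first block.

In Lemma 2.6, choose $U$ block diagonal and take the least-norm $\Gamma$ in (2.20). Then $\Gamma$ and the factor $UY'$ are block diagonal. The remaining arguments apply unchanged, with the dimensions and rank of the enlarged problem. □

## 3. Practical Issues.

### 3.1. Cost of an iteration.

Each iteration evaluates $\mathcal A(RR^\top)$ once and multiplies $C-\mathcal A^*(y)$ by $R$ once. If the data have $z$ nonzero entries, an iteration takes $O(p(z+n)+m)$ arithmetic operations. The initial phase of Algorithm 2 adds $O(np^2)$ operations for a $p\times p$ linear system. The matrix $X$ is never formed, and for (2.1) the storage beyond the data is $O(m+np)$.

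The dimension $n$ enters the iteration bounds directly only through $\log n$. The norms and condition measures in $\kappa$ may themselves grow with $n$, and they need not be polynomial in the bit size of the data.

### 3.2. The penalty parameter.

The following example shows the role of (2.5). Let

$$n=2,\qquad p=1,\qquad\mathcal A(X)=\operatorname{diag}(X),\qquad b=(1,1)^\top,\qquad C=-\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The solutions $X^*=bb^\top$ and $y^*=-b$ are unique and strictly complementary, and $\gamma=\|X^*\|_2=2$. The feasible factors are the four isolated points $(\pm1,\pm1)^\top$. Thus $\tilde R=(1,-1)^\top$ is a nonoptimal local minimizer of the factored problem. The pair $(\tilde R,b)$ is a fixed point of the unperturbed iteration. For $\mu\le1/4$, Theorem 2.8 shows that Algorithm 1 reaches $X^*$ with high probability even from this pair.

Now let $\mu>1$, $\rho\in(0,1]$ and $0<\alpha\le1/(4\mu)$. In the coordinates $R-\tilde R$ and $\operatorname{Diag}(\tilde R)(w-b)$, the Jacobian at this fixed point splits into the blocks

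$$\begin{pmatrix}1-\alpha s-2\alpha\rho\mu&\alpha\\-2\rho\mu&1\end{pmatrix},\qquad s\in\{2\mu-2,\,2\mu\}.$$

Each block has determinant $1-\alpha s\in[1/2,1)$ and trace in $[1,2-\alpha s)$, so its eigenvalues lie inside the unit circle. For these larger penalties, the nonoptimal fixed point of the unperturbed iteration is locally attracting.

### 3.3. Step sizes and perturbations.

Some perturbation is necessary for convergence from every starting point, since the unperturbed iteration preserves $R=0$. The parameters can be chosen without knowing the solution: if $\kappa_0\ge2$ bounds the listed quantities other than $\mu$ and $1/\mu$, one may take $\mu=1/(4\kappa_0^2)$ and $\kappa=4\kappa_0^2$.

The exponents in (2.6) were chosen to keep the proof short and are far too conservative for computation. We report no numerical experiments.

## 4. Conclusion.

For strictly complementary SDPs with a strictly feasible dual, one warm-started gradient step can replace the eigenvalue decomposition in the alternating direction method, provided that the penalty and step sizes are small and the early iterates are perturbed. A factor with $r$ columns suffices when the solutions are unique. One more column and an initial barrier phase suffice in general. In both cases, with high probability, convergence is global and linear, with an iteration bound polynomial in the condition measures.

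Our global argument uses a damped multiplier update. Whether the undamped update of [24] can be used from the first iteration remains open.
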